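# Reachable States for Nonautonomous Integrodifferential Equations with Continuous Memory Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the states reachable from zero for a parabolic equation whose principal part carries a real, scalar, continuous memory kernel $C(t,s)$. For an exponentially stable analytic semigroup, we prove that approximate controllability is equivalent to that of the equation without memory. Suppose moreover that the latter is null controllable in small time $t$ at cost $e^{c/t}$. Then every state reachable without memory is exactly reachable with memory. The two reachable spaces coincide if, in addition, the modulus of continuity of $C$ in $t$ is $o(h^{1/2}\log^2(1/h))$. For the Dirichlet heat equation on a smooth bounded domain, controlled on a non-dense open set, this modulus is optimal, even among convolution kernels.

## 1. Introduction

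In a conductor with memory, the heat flux depends on the past of the temperature gradient. The law of Coleman and Gurtin [2] leads to equations of the form
$$
\partial_t y(t,\xi)=\Delta y(t,\xi)+b(t)y(t,\xi)+\int_0^t C(t,s)\Delta y(s,\xi)\,ds+\chi_\omega(\xi)u(t,\xi).\tag{1.1}
$$
If the material does not age, $C$ is a function of $t-s$. Otherwise it depends on both variables, and the Laplace transform no longer solves the equation.

The reachable space of a control system is the set of states attained from zero, at a time $\tau$, by square integrable controls. Approximate controllability means that this space is dense. Its exact description is more delicate. For the heat equation on an interval controlled at both ends, it is a Bergman space [12], and its stability under perturbations of the generator is studied in [5]. That study relies on null controllability, which memory generally destroys [9, 11, 19].

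Several works treat convolution kernels. In [1], the authors proved approximate controllability for a class of completely monotone kernels, and kernels of fractional type are considered in [16]. The closest work to ours is that of Halanay and Pandolfi [11]. For convolution kernels of class $C^1$ (or $H^1$), they remove the memory by an invertible Volterra change of the control. They state approximate controllability, but their proof identifies the reachable spaces with and without memory. Related transformations for smooth kernels of two variables belong to the similarity theory of Volterra operators [7, 13]. In [20], reachable sets with and without memory are compared for analytic convolution kernels in a term of order zero. The recent paper [19], devoted to the failure of null controllability, points out that the control literature has in general left open even scalar kernels of two variables.

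Our starting point is the paper of Diop, Elghandouri and Ezzinbi [3]. They compare the resolvent operator $R(t,s)$ of a nonautonomous equation with the evolution system of the equation without memory, and show that one is compact if and only if the other is. In their application [3, Section 6], which is (1.1) on an interval with a delayed nonlinearity, they also transfer approximate controllability from the evolution system to $R$. That argument uses $B^*R(t,s)^*x^*=0$ for all $s\le t\le\tau$, whereas duality supplies only $t=\tau$. This leads us to ask: *do the resolvent operator and the evolution system reach the same states, and how much regularity of $C$ does this require?*

We consider the equation
$$
\begin{cases}
x'(t)=-Ax(t)+b(t)x(t)-\displaystyle\int_0^tC(t,s)Ax(s)\,ds+Bu(t),\quad t\in[0,\tau],\\
x(0)=0,
\end{cases}\tag{1.2}
$$
where $-A$ generates an exponentially stable analytic semigroup on a reflexive Banach space $X$, the operator $B$ is bounded from a separable Hilbert space $U$ to $X$, and $b$, $C$ are real and continuous. Let $\mathcal R_C$ be its reachable space at time $\tau$, let $\mathcal R_0$ be the one for $C=0$, and put
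$$
\varpi(h)=\sup\{|C(t,s)-C(t',s)|:\ 0\le s\le t\le t'\le\tau,\ t'-t\le h\}.
$$
We prove the following results.

1. The spaces $\mathcal R_C$ and $\mathcal R_0$ have the same closure (Theorem 3.1).
2. If the equation without memory is null controllable at cost $e^{c/t}$, then $\mathcal R_0\subset\mathcal R_C$ (Theorem 4.2).
3. If in addition $\varpi(h)=o(h^{1/2}\log^2(1/h))$, then $\mathcal R_C=\mathcal R_0$ (Theorem 5.1).
4. For (1.1) with Dirichlet conditions on a smooth bounded domain, and $\omega$ open, nonempty and not dense, the symbol $o$ cannot be replaced by $O$: some kernels create new reachable states. In particular, equality holds for all $\alpha$-Hölder kernels if and only if $\alpha\ge1/2$ (Theorem 6.1).

By the fourth result, no invertible change of the control can remove a general continuous kernel. Instead, we decompose the observations into time frequencies adapted to the memory, using a quadratic estimate in the sense of McIntosh [15]. We compare the two equations at frequency $N$ only during a time of order $N^{-1/2}$, the scale familiar from the method of Lebeau and Robbiano [14].

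All spaces are complex, and the real case follows by complexification. Adjoints are Banach adjoints, so that $B^*$ takes values in the Hilbert space $U^*$. We write $\|\cdot\|_2$ for the norm of $L^2(0,\tau)$, scalar or vector valued, $e_p(t)=e^{pt}$, and $*$ for convolution on $\mathbb R^+$. The letter $c$ denotes positive constants that may change, and $\asymp$ denotes two-sided bounds.

The paper is organized as follows. Section 2 constructs the resolvent operator and collects the tools. Section 3 treats approximate controllability. Sections 4 and 5 prove the two inclusions. Section 6 applies them to the heat equation and proves optimality.

## 2. Preliminaries

### 2.1. Resolvent operators

The following assumptions are in force throughout.

**(H₁)** $-A$ generates an exponentially stable analytic semigroup $(T(t))_{t\ge0}$ on $X$.

**(H₂)** $b$ and $C$ are real and continuous on $[0,\tau]$ and $\{0\le s\le t\le\tau\}$, respectively.

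By (H₁), there is $\delta\in(0,\pi/8)$ such that $\|(p+A)^{-1}\|\le c/(1+|p|)$ on the closed sector $\Sigma=\{|\arg p|\le\pi/2+\delta\}\cup\{0\}$. Let $\Gamma=\partial\Sigma$, oriented upwards.

**Definition 2.1** ([8]). A resolvent operator of (1.2) is a family $R(t,s)\in\mathcal L(X)$, $0\le s\le t\le\tau$, strongly continuous on $X$ and on $D(A)$, such that $R(s,s)=I$ and, for $y\in D(A)$,
$$
\begin{aligned}
\partial_tR(t,s)y&=-(A-b(t))R(t,s)y-\int_s^tC(t,v)AR(v,s)y\,dv,\\
\partial_sR(t,s)y&=R(t,s)(A-b(s))y+\int_s^tR(t,v)C(v,s)Ay\,dv.
\end{aligned}\tag{2.1}
$$
The reachable space is
$$
\mathcal R_C=\Big\{\int_0^\tau R(\tau,s)Bu(s)\,ds:\ u\in L^2(0,\tau;U)\Big\}.
$$

**Remark 2.2.** Multiplying $x$ and $u$ by $\exp(-\int_0^tb)$ replaces $b$ by $0$ and $C(t,s)$ by $C(t,s)\exp(-\int_s^tb)$. The reachable spaces do not change, and the new modulus is $O(\varpi(h)+h)$. We therefore take $b=0$ in all proofs.

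Let $Jv(t)=\int_0^tv$, and let $\mathcal C$ be the Volterra operator with kernel $C$. For $p\in\mathbb C$, let $r_p(t,s)$ be the kernel of $\sum_{n\ge0}p^n[J(I+\mathcal C)]^nJ$. It is continuous, entire in $p$, and satisfies
$$
\begin{aligned}
r_p(t,s)-1&=p\int_s^t\Big[r_p(v,s)+\int_s^vC(v,v')r_p(v',s)\,dv'\Big]dv\\
&=p\int_s^t\Big[r_p(t,v)+\int_v^tr_p(t,v')C(v',v)\,dv'\Big]dv.
\end{aligned}\tag{2.2}
$$
Let $K$ be the Volterra operator with kernel $K(t,s)=C(\tau-s,\tau-t)$. Put $w_p(t)=r_p(\tau,\tau-t)$ and $h_p=pKw_p$. Then
$$
w_p'=p(I+K)w_p,\qquad w_p(0)=1,\qquad w_p=e_p+e_p*h_p.\tag{2.3}
$$

**Lemma 2.3.** *Let $p\ne0$, $a=2\|C\|_\infty$ and $\mu=2|p|\varpi(1/|p|)$, so that $\mu\le2a|p|$.*

*(i) If $\operatorname{Re}p<0$ and $\Lambda=a+\mu/|\operatorname{Re}p|$, then $|h_p(t)|\le\Lambda e^{\tau\Lambda}$.*

*(ii) If $\sigma\ge0$ and $\operatorname{Re}p\le\sigma$, then $e^{-\sigma t}|h_p(t)|\le4(a+\mu t)e^{2(a+\sqrt\mu)t}$.*

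*Proof.* By (2.3),
$$
h_p(t)=\Phi_p(t,0)+\int_0^t\Phi_p(t,s)h_p(s)\,ds,\qquad
\Phi_p(t,s)=p\int_s^tK(t,v)e^{p(v-s)}dv.
$$
Extend $K(t,\cdot)$ by $K(t,t)$ to the right of $t$, and let $\tilde K(v)$ be its mean on $[v,v+1/|p|]$. Then $|K(t,\cdot)-\tilde K|\le\varpi(1/|p|)$ and $|\tilde K'|\le|p|\varpi(1/|p|)$. Integrating the term with $\tilde K$ by parts, we get
$$
|\Phi_p(t,s)|\le a\max\{1,e^{(t-s)\operatorname{Re}p}\}+\mu\int_0^{t-s}e^{v\operatorname{Re}p}dv.
$$
In case (i), $|\Phi_p|\le\Lambda$, and Gronwall's lemma applies.

In case (ii), $e^{-\sigma(t-s)}|\Phi_p(t,s)|\le a+\mu(t-s)$. We may assume $a>0$. Put $\nu=2(a+\sqrt\mu)$ and $M(t)=\sup_{s\le t}e^{-(\sigma+\nu)s}|h_p(s)|$. Then
$$
M(t)\le a+\mu t+\Big(\frac a\nu+\frac\mu{\nu^2}\Big)M(t)\le a+\mu t+\frac34M(t).\qquad\square
$$

**Theorem 2.4.** *Equation (1.2) has a unique resolvent operator. For $b=0$, it is*
$$
R(t,s)=T(t-s)+\frac1{2\pi i}\int_\Gamma\big(r_p(t,s)-e^{p(t-s)}\big)(p+A)^{-1}dp.\tag{2.4}
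$$

*Proof.* On $\Gamma$ and to its left, $|\operatorname{Re}p|\ge|p|\sin\delta$. Lemma 2.3(i), applied with $t$ as final time, gives there
$$
|r_p(t,s)-e^{p(t-s)}|\le c/(1+|p|).\tag{2.5}
$$
Thus (2.4) defines a strongly continuous family that commutes with $A$, and $R(s,s)=I$. Let $\Gamma'$ be $\Gamma$ indented slightly to the left of $0$. The Dunford calculus gives
$$
R(t,s)A^{-j}=\frac1{2\pi i}\int_{\Gamma'}(-p)^{-j}r_p(t,s)(p+A)^{-1}dp,\qquad j=1,2.
$$
Multiply (2.2) by $p^{-2}(p+A)^{-1}$ and integrate over $\Gamma'$. This yields the integrated forms of (2.1) on $D(A^2)$, hence on $D(A)$ by density. Their integrands are continuous, so (2.1) follows.

If $R_1$, $R_2$ are two resolvent operators, integrate $\partial_v[R_1(t,v)R_2(v,s)y]$ over $(s,t)$. The result is zero by (2.1) and Fubini's theorem, so $R_1=R_2$. $\square$

### 2.2. Duality

To $\varphi\in X^*$ we associate
$$
f(t)=B^*T(t)^*\varphi\quad(t\ge0),\qquad g(t)=B^*R(\tau,\tau-t)^*\varphi\quad(0\le t\le\tau),
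$$
and the Laplace transform $F(p)=B^*(p+A^*)^{-1}\varphi$ of $f$, defined on $\Sigma$. We write $f_\varphi$, $g_\varphi$ when needed. By (2.5), $\|w_p\|_2\le c(1+|p|)^{-1/2}$ on $\Gamma$. Hence
$$
g=\frac1{2\pi i}\int_\Gamma w_pF(p)\,dp,\qquad
g-f=\frac1{2\pi i}\int_\Gamma(e_p*h_p)F(p)\,dp,\tag{2.6}
$$
with absolute convergence in $L^2(0,\tau;U^*)$.

**Lemma 2.5.** *We have $\mathcal R_0\subset\mathcal R_C$ if and only if $\|f\|_2\le c\|g\|_2$ for all $\varphi$. Likewise, $\mathcal R_C\subset\mathcal R_0$ if and only if $\|g\|_2\le c\|f\|_2$ for all $\varphi$.*

*Proof.* This is Douglas's argument [4]. Up to time reversal, $f$ and $g$ are the images of $\varphi$ under the adjoints of the two control maps. Let $L_1$, $L_2$ be bounded from a Hilbert space to $X$. By the closed graph theorem, $\operatorname{ran}L_1\subset\operatorname{ran}L_2$ is equivalent to $L_1=L_2Q$ with $Q$ bounded. This implies $\|L_1^*\varphi\|\le c\|L_2^*\varphi\|$. Conversely, that inequality defines a bounded $Q^*$ by $Q^*L_2^*\varphi=L_1^*\varphi$, extended by zero on the orthogonal complement. $\square$

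### 2.3. The time derivative associated with the memory

On $L^2(0,\tau)$, put $V=J(I+K)$ and
$$
\mathcal D=V^{-1}=(I+K)^{-1}\frac d{dt},\qquad D(\mathcal D)=\{v\in H^1(0,\tau):v(0)=0\}.
$$
Since $V$ is quasinilpotent, $(\mathcal D-q)^{-1}=V(I-qV)^{-1}$ is entire in $q$. These operators act on $U^*$-valued functions, and their $L^2$ estimates carry over by expansion in an orthonormal basis.

**Lemma 2.6.** *For $q\in1+\Sigma$, we have $(\mathcal D-q)^{-1}g=w_qF(q)-E(q)$, where $E$ is bounded and holomorphic with values in $L^2(0,\tau;U^*)$.*

*Proof.* By (2.3), $w_p=(I-pV)^{-1}1$. The resolvent identity gives $(\mathcal D-q)^{-1}w_p=(w_q-w_p)/(q-p)$. Insert this in (2.6) and apply Cauchy's formula to $F$ in $\Sigma$. The remainder is
$$
E(q)=\frac1{2\pi i}\int_\Gamma\frac{w_pF(p)}{q-p}\,dp,
$$
and $|q-p|\ge\cos\delta$ in this integral. $\square$

Let $\Theta(z)=z^2\exp(-z^{2/3})$. On $\Sigma$, we have $|\Theta(z)|\le|z|^2\exp(-|z|^{2/3}/4)$.

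**Lemma 2.7.** *The operator $\mathcal D$ is sectorial of angle at most $\pi/2$, and the operators*
$$
\Theta(\mathcal D/N)=\frac1{2\pi i}\int_\Gamma\Theta(q/N)(\mathcal D-q)^{-1}dq,\qquad N>0,
$$
*satisfy*
$$
\int_0^\infty\|\Theta(\mathcal D/N)v\|_2^2\,\frac{dN}N\le c\|v\|_2^2.
$$

*Proof.* For $|\arg\lambda|\le\pi/2-\varepsilon$, let $P_\lambda=\lambda J(I+\lambda J)^{-1}$. It is the convolution with $\lambda e^{-\lambda t}$, whose $L^1$ norm is at most $1/\sin\varepsilon$. Hence $P_\lambda K$ and $KP_\lambda$ are Volterra operators with uniformly bounded kernels, and $(I+P_\lambda K)^{-1}$, $(I+KP_\lambda)^{-1}$ are uniformly bounded. From $I+\lambda V=(I+\lambda J)(I+P_\lambda K)$, we obtain
$$
\mathcal D(\lambda+\mathcal D)^{-1}=(I+P_\lambda K)^{-1}(I-P_\lambda),\qquad
\lambda(\lambda+\mathcal D)^{-1}=P_\lambda(I+KP_\lambda)^{-1}(I+K).
$$
This proves sectoriality.

Put $Q_N=(I-P_N)P_N$. Multiply the two identities and use $(I+KP_N)^{-1}=I-KP_N(I+KP_N)^{-1}$. This gives
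$$
\|N\mathcal D(N+\mathcal D)^{-2}v\|_2\le c\|Q_N(I+K)v\|_2+c\|Q_NK\|\,\|v\|_2.\tag{2.7}
$$
The symbol of $Q_N$ is $Np/(N+p)^2$, so Plancherel's theorem gives $\int_0^\infty\|Q_Nv\|_2^2\,dN/N\le\frac12\|v\|_2^2$. Summing over an orthonormal basis, we get for the Hilbert–Schmidt norms
$$
\int_0^\infty\|Q_NK\|_{HS}^2\,\frac{dN}N\le\frac12\|K\|_{HS}^2<\infty.
$$
Thus the left side of (2.7) satisfies the asserted estimate.

Finally, $\Theta(z)=\Theta_1(z)\,z(1+z)^{-2}$ with $\Theta_1(z)=z(1+z)^2\exp(-z^{2/3})$. The sectorial calculus is multiplicative [10, Chapter 2], and $\|\Theta_1(\mathcal D/N)\|\le c\int_\Gamma|\Theta_1(z)|\,|dz|/|z|$ for all $N$. $\square$

The next lemma will be used to sum the errors $e_p*h_p$.

**Lemma 2.8.** *Let $\gamma$ be a finite union of $C^1$ curves in $\{\operatorname{Re}p<\sigma\}$ such that*
$$
S=\sup_{\xi\in\mathbb R}\int_\gamma\frac{\sigma-\operatorname{Re}p}{|\sigma+i\xi-p|^2}\,|dp|<\infty.
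$$
*Let $p\mapsto H_p\in L^2(0,\ell;U^*)$ be continuous. If the right side below is finite, then*
$$
\Big\|e^{-\sigma t}\int_\gamma e_p*H_p\,dp\Big\|_{L^2(0,\ell)}^2\le S\int_\gamma\frac{\|e^{-\sigma t}H_p\|_{L^2(0,\ell)}^2}{\sigma-\operatorname{Re}p}\,|dp|.
$$

*Proof.* It suffices to treat compact arcs. Extend $H_p$ by zero. The Laplace transform of the integral at $z=\sigma+i\xi$ is $\int_\gamma\hat H_p(z)(z-p)^{-1}dp$. By the Cauchy–Schwarz inequality, its squared norm is at most $S\int_\gamma\|\hat H_p(z)\|^2(\sigma-\operatorname{Re}p)^{-1}|dp|$. Integrate in $\xi$ and use Plancherel's theorem. $\square$

## 3. Approximate controllability for equation (1.2)

**Theorem 3.1.** *Assume that (H₁) and (H₂) hold. Then $\overline{\mathcal R_C}=\overline{\mathcal R_0}$. In particular, (1.2) is approximately controllable on $[0,\tau]$ if and only if $x'=-Ax+Bu$ is.*

*Proof.* By the Hahn–Banach theorem, we must show that $f=0$ on $[0,\tau]$ if and only if $g=0$. If $f=0$ on $[0,\tau]$, then $F=0$ by analyticity, and $g=0$ by (2.6).

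Assume that $g=0$. By Lemma 2.6, $\|w_q\|_2\|F(q)\|$ is bounded for real $q\ge1$. For $q>2a$, we claim that $w_q'>qw_q/2$ on $[0,\tau]$. This holds at $0$. If it holds on $[0,t)$, then $w_q>0$ on $[0,t]$ and $\int_0^tw_q\le2w_q(t)/q$. By (2.3),
$$
w_q'(t)\ge(q-a)w_q(t)>qw_q(t)/2.
$$
So the inequality has no first time of failure.

It follows that $w_q(t)\ge e^{qt/2}$ and $\|F(q)\|\le ce^{-q\tau/4}$. Since $f$ is bounded, $\int_0^{\tau/4}e^{qs}f(\tau/4-s)\,ds$ remains bounded as $q\to+\infty$. A continuous function with this property vanishes on the interval of integration [17, Chapter 4, Lemma 1.1]. Thus $f=0$ on $[0,\tau/4]$, and everywhere by analyticity. $\square$

## 4. Preservation of the reachable states

We now add the following assumption.

**(H₃)** There is $c_0>0$ such that $\|T(t)^*\varphi\|\le c_0e^{c_0/t}\|f\|_{L^2(0,t)}$ for all $0<t\le1$ and $\varphi\in X^*$.

By duality, this says that $x'=-Ax+Bu$ is null controllable in time $t$ at cost at most $c_0e^{c_0/t}$.

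For $\sigma\ge1$, let $\Pi_\sigma=\{\operatorname{Re}p=\sigma\}$ and $[f]_\sigma=\|e^{-\sigma t}f\|_{L^2(0,\infty)}$. We shall use the identity
$$
F(p)=\int_0^\ell e^{-pt}f(t)\,dt+e^{-p\ell}B^*(p+A^*)^{-1}T(\ell)^*\varphi,\qquad p\in\Sigma,\ \ell>0.\tag{4.1}
$$
The following inequalities, of Plancherel–Pólya and Bernstein type, say that $F$ varies on the scale $\sqrt{|p|}$.

**Lemma 4.1.** *Assume that (H₁) and (H₃) hold. There are $\eta,c_1,c>0$, independent of $\sigma\ge1$ and $\varphi$, such that the function*
$$
F^\sharp(p)=\sup_{|\zeta|\le\eta|p|}e^{-c_1|\zeta|/\sqrt{|p|}}\,\|F(p+\zeta)\|
$$
*satisfies*
$$
\int_{\Pi_\sigma}F^\sharp(p)^2|dp|\le c[f]_\sigma^2.\tag{4.2}
$$
*Moreover,*
$$
\int_{\Pi_\sigma}|p|\,\|F'(p)\|^2|dp|\le c[f]_\sigma^2.\tag{4.3}
$$

*Proof.* Normalize $[f]_\sigma=1$ and take $\eta=\frac18\sin\delta$. Fix $p_0\in\Pi_\sigma$ and put $N=|p_0|\ge\sigma$. The disc $|p-p_0|\le8\eta N$ lies in $\Sigma$. For $\ell=N^{-1/2}$, we have $\|f\|_{L^2(0,\ell)}\le e^{\sqrt N}$. By (4.1) and (H₃), $\|F\|\le ce^{(c_0+3)\sqrt N}$ on this disc.

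Let $m=\lceil2(c_0+4)\sqrt N\rceil$, and let $P$ be the Taylor polynomial of $F$ at $p_0$ of degree $m-1$. Cauchy's estimates give
$$
\|F(p)-P(p)\|\le ce^{-\sqrt N}\quad\text{for }|p-p_0|\le4\eta N.\tag{4.4}
$$

For a Hilbert-valued polynomial $Q$ of degree less than $m$,
$$
\int_{-1}^1(1-x^2)^j\|Q^{(j)}(x)\|^2dx\le m^{2j}\int_{-1}^1\|Q(x)\|^2dx.
$$
Indeed, the Legendre polynomials diagonalize both sides, and the ratio in degree $n\ge j$ is $(n+j)!/(n-j)!\le(n(n+1))^j$.

Let $I$, $I'$ be the segments of $\Pi_\sigma$ with center $p_0$ and half-lengths $\eta N$, $2\eta N$. After rescaling, we get
$$
\|P^{(j)}\|_{L^2(I)}\le\lambda^j\|P\|_{L^2(I')},\qquad\lambda=\frac m{\eta N}\le\frac c{\sqrt N}.
$$
By Taylor's formula,
$$
\sup_{\zeta\in\mathbb C}e^{-2\lambda|\zeta|}\|P(p+\zeta)\|\le\sum_{j\ge0}(2\lambda)^{-j}\|P^{(j)}(p)\|,
$$
and the $L^2(I)$ norm of the right side is at most $2\|P\|_{L^2(I')}$. Choose $c_1$, independent of $p_0$, with $c_1/\sqrt{|p|}\ge2\lambda$ on $I$. Using (4.4), we obtain
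$$
\int_IF^\sharp(p)^2|dp|\le c\int_{I'}\big(\|F(p)\|^2+e^{-\sqrt{|p|}}\big)|dp|.
$$
Choose the centers by starting at $\sigma$ and moving in both directions by steps $\eta|p_0|$. The segments $I$ cover $\Pi_\sigma$, and the segments $I'$ have overlap bounded independently of $\sigma$. Summation and Plancherel's theorem prove (4.2).

Cauchy's estimate on $|\zeta|=\eta\sqrt{|p|}$ gives $\sqrt{|p|}\,\|F'(p)\|\le cF^\sharp(p)$, which proves (4.3). $\square$

The main result of this section needs no regularity of $C$ beyond continuity.

**Theorem 4.2.** *Assume that (H₁)–(H₃) hold. Then $\mathcal R_0\subset\mathcal R_C$.*

*Proof.* We prove $\|f\|_2\le c\|g\|_2$ in three steps. Let $\sigma\ge1$, to be fixed at the end. For $N\ge\sigma$, put
$$
f_N(t)=\frac1{2\pi i}\int_{\Pi_\sigma}\Theta(p/N)F(p)e^{pt}dp,\qquad g_N=\Theta(\mathcal D/N)g.
$$
By the Paley–Wiener theorem, $f_N(t)=0$ for $t<0$.

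**Step (1): $f_N$ is concentrated in a time of order $N^{-1/2}$.** If $|p|\le N\le2|p|$, then $|\Theta(p/N)|\ge1/(4e)$. Since $|p|\ge\sigma$ on $\Pi_\sigma$, Plancherel's theorem gives an absolute constant $c_2>0$ with
$$
\int_\sigma^\infty[f_N]_\sigma^2\,\frac{dN}N\ge2c_2[f]_\sigma^2.
$$
The Laplace transform of $-tf_N$ is $\Theta(p/N)F'(p)+N^{-1}\Theta'(p/N)F(p)$. Integrating first in $N$ and using (4.3), we get
$$
\int_\sigma^\infty N[tf_N]_\sigma^2\,\frac{dN}N\le c\int_{\Pi_\sigma}\Big(|p|\,\|F'(p)\|^2+\frac{\|F(p)\|^2}{|p|}\Big)|dp|\le c[f]_\sigma^2.
$$
Put $\ell_N=L/\sqrt N$. On $(\ell_N,\infty)$, we have $1\le Nt^2/L^2$. Hence we can fix $L$, independent of $\sigma$ and $\varphi$, such that
$$
c_2[f]_\sigma^2\le\int_\sigma^\infty\|e^{-\sigma t}f_N\|_{L^2(0,\ell_N)}^2\,\frac{dN}N.\tag{4.5}
$$
From now on, $\sigma$ is so large that $L/\sqrt\sigma\le\tau$ and $8L^2\varpi(1/\sigma)\le1$.

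**Step (2): a formula for $g_N-f_N$.** Since $\mathcal D$ is sectorial and has empty spectrum, we may replace $\Gamma$ by $1+\Gamma$ in the definition of $g_N$. Apply Lemma 2.6. The integral of $\Theta(q/N)E(q)$ vanishes, by closing the contour to the right.

By Lemma 2.3(ii), $\|w_q\|_2=O(e^{c\sqrt{|q|}})$ in $\{\operatorname{Re}q\le\sigma\}$. As $2/3>1/2$, the integral of $\Theta(q/N)w_qF(q)$ can be moved to $\Pi_\sigma$. By (2.3), we obtain on $[0,\tau]$
$$
g_N-f_N=\frac1{2\pi i}\int_{\Pi_\sigma}(e_p*h_p)\,\Theta(p/N)F(p)\,dp.\tag{4.6}
$$

**Step (3): the error is small on $(0,\ell_N)$.** Let $p\in\Pi_\sigma$ and $r=|p|/N$. In the notation of Lemma 2.3,
$$
\mu\ell_N^2\le2L^2\varpi(1/\sigma)\,r\le r/4.
$$
Put $\varepsilon(\sigma)=L\sigma^{-1/2}+L^2\varpi(1/\sigma)$. Lemma 2.3(ii) gives
$$
\ell_N\sup_{t\le\ell_N}e^{-\sigma t}|h_p(t)|\le c\,\varepsilon(\sigma)(1+r)e^{\sqrt r}.
$$
Apply Lemma 2.8 to (4.6), with $\sigma+1/\ell_N$ as the exponent of the weight. Then $S=\pi$, and the two weights differ by a factor at most $e$ on $(0,\ell_N)$. Therefore
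$$
\|e^{-\sigma t}(g_N-f_N)\|_{L^2(0,\ell_N)}^2\le c\,\varepsilon(\sigma)^2\int_{\Pi_\sigma}(1+r)^2r^4e^{2\sqrt r-r^{2/3}/2}\,\|F(p)\|^2|dp|.
$$
The function of $r$ is integrable for $dr/r$. Hence
$$
\int_\sigma^\infty\|e^{-\sigma t}(g_N-f_N)\|_{L^2(0,\ell_N)}^2\,\frac{dN}N\le c\,\varepsilon(\sigma)^2[f]_\sigma^2,
$$
with $c$ independent of $\sigma$ and $\varphi$.

Since $C$ is uniformly continuous, $\varepsilon(\sigma)\to0$ as $\sigma\to\infty$. Fix $\sigma$ so large that this error is absorbed by the left side of (4.5). By Lemma 2.7,
$$
e^{-2\sigma\tau}\|f\|_2^2\le[f]_\sigma^2\le c\int_\sigma^\infty\|g_N\|_2^2\,\frac{dN}N\le c\|g\|_2^2.
$$
Lemma 2.5 concludes the proof. $\square$

## 5. Equality of the reachable spaces

Consider the following assumption.

**(H₄)** $\varpi(h)=o\big(h^{1/2}\log^2(1/h)\big)$ as $h\to0^+$.

**Theorem 5.1.** *Assume that (H₁)–(H₄) hold. Then $\mathcal R_C=\mathcal R_0$.*

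*Proof.* By (H₃), $[f]_1\le c\|f\|_2$. In view of Theorem 4.2 and Lemma 2.5, it suffices to prove $\|g-f\|_2\le c[f]_1$.

**Step (1): change of contour.** With $c_1$ from Lemma 4.1, put
$$
\kappa(y)=\frac{\sqrt{|y|}\,\log|y|}{8c_1},\qquad\gamma=\{-\kappa(y)+iy:\ |y|\ge y_0\}.
$$
Here $y_0\ge4$ is so large that $\kappa(y)+1\le\eta|y|$ for $|y|\ge y_0$. In particular, $\gamma\subset\Sigma$.

Let $p$ lie between $\Gamma$ and $\gamma$, with $y=\operatorname{Im}p$ and $|y|\ge y_0$. Then $|p|\asymp|y|$ and $|\operatorname{Re}p|\ge\kappa(y)$. By (H₄), the number $\Lambda$ of Lemma 2.3(i) is $o(\log|y|)$. Consequently,
$$
|h_p|\le c|y|^{1/8},\qquad|e_p*h_p|\le c|y|^{-3/8}.\tag{5.1}
$$
Since $F(p)=O(1/|p|)$, the contour in the second formula of (2.6) can be deformed into $\gamma$ together with a fixed bounded path in $\Sigma$. On that path, $\|F(p)\|\le c[f]_1$ by (4.1) with $\ell=1$ and (H₃). Its contribution is therefore at most $c[f]_1$.

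**Step (2): the integral over $\gamma$.** We use Lemma 2.8 with $\sigma=0$ and $\ell=\tau$. The integral
$$
\int_{|y|\ge y_0}\frac{\kappa(y)\,dy}{\kappa(y)^2+(\xi-y)^2}
$$
is bounded in $\xi$. Indeed, $\kappa(y)\asymp\kappa(\xi)$ where $|\xi-y|\le|y|/2$, and elsewhere the integrand is at most $4\kappa(y)/y^2$. Thus $S<\infty$.

By the definitions of $F^\sharp$ and $\kappa$,
$$
\|F(-\kappa(y)+iy)\|\le c|y|^{1/8}F^\sharp(1+iy).
$$
Together with (5.1) and (4.2), this gives
$$
\Big\|\int_\gamma(e_p*h_p)F(p)\,dp\Big\|_2^2\le c\int_{|y|\ge y_0}\frac{|y|^{1/2}}{\kappa(y)}F^\sharp(1+iy)^2dy\le c[f]_1^2.\qquad\square
$$

## 6. Application

### 6.1. The heat equation with interior control

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a smooth bounded connected open set, and let $\omega\subset\Omega$ be open and nonempty. Consider (1.1) with homogeneous Dirichlet conditions and $y(0)=0$. It has the form (1.2), where $X=L^2(\Omega)$, $U=L^2(\omega)$, $A=-\Delta$ on $H^2(\Omega)\cap H_0^1(\Omega)$, and $B$ is extension by zero. With the bilinear pairing, $A^*=A$, $R^*=R$ by (2.4), and $B^*$ is restriction to $\omega$.

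Assumption (H₁) is classical. Assumption (H₃) is the observability estimate with constant $e^{c/t}$ for the heat equation [6].

By a *modulus* we mean a continuous, nondecreasing, concave function $\varrho:\mathbb R^+\to\mathbb R^+$ vanishing only at $0$.

**Theorem 6.1.** *Let $\tau>0$, and let $b$ be real and continuous.*

*(i) For every real continuous $C$, equation (1.1) is approximately controllable on $[0,\tau]$, and $\mathcal R_0\subset\mathcal R_C$.*

*(ii) Assume that $\omega$ is not dense in $\Omega$, and let $\varrho$ be a modulus. Then $\mathcal R_C=\mathcal R_0$ for all real continuous kernels with $\varpi=O(\varrho)$ if and only if*
$$
\varrho(h)=o\big(h^{1/2}\log^2(1/h)\big)\quad\text{as }h\to0^+.\tag{6.1}
$$
*If (6.1) fails and $b=0$, the inclusion is strict for some convolution kernel with $\varpi=O(\varrho)$.*

Only the necessity of (6.1) remains to be proved. We need two lemmas, in which $b=0$.

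**Lemma 6.2.** *Let $C(t,s)=k(t-s)$, with $k$ bounded and continuous on $\mathbb R^+$, and assume $\mathcal R_C\subset\mathcal R_0$. Let $|p_j|\to\infty$ and $|p_j|e^{-\tau\operatorname{Re}p_j}\to0$. Suppose that*
$$
q_j=\frac{p_j}{1+\hat k(p_j)}\in\Sigma,\qquad\operatorname{Re}q_j\le0.
$$
*Then $\|F(q_j)\|\le c\|f\|_2$ for all large $j$ and all $\varphi$, with $c$ independent of both.*

*Proof.* We omit $j$. Note that $\operatorname{Re}p\to\infty$, so $\hat k(p)\to0$. Let $\psi=(q+A)^{-1}\varphi$ and $v=qg_\psi-g_\varphi$. By (2.1),
$$
g_\psi'=v+k*v,\qquad f_\psi'=qf_\psi-f_\varphi,\qquad g_\psi(0)=f_\psi(0)=F(q).
$$
Multiply the first equation by $e^{-pt}$ and integrate over $(0,\tau)$. Since $p=q(1+\hat k(p))$, the integrals of $e^{-pt}g_\psi$ cancel, and
$$
F(q)=(1+\hat k(p))\int_0^\tau e^{-pt}g_\varphi\,dt+e^{-p\tau}g_\psi(\tau)+\int_\tau^\infty e^{-pt}\int_0^\tau k(t-s)v(s)\,ds\,dt.
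$$
Also $\|g_\psi(\tau)\|\le\|F(q)\|+c\|v\|_2$. Hence
$$
\|F(q)\|\le c\|g_\varphi\|_2+ce^{-\tau\operatorname{Re}p}\big(\|F(q)\|+|p|\,\|g_\psi\|_2\big).
$$
By Lemma 2.5, $\|g_\varphi\|_2\le c\|f_\varphi\|_2$. By the same lemma and $\operatorname{Re}q\le0$,
$$
\|g_\psi\|_2\le c\|f_\psi\|_2\le c\big(\|F(q)\|+\|f_\varphi\|_2\big).
$$
For large $j$, the terms containing $\|F(q)\|$ on the right are absorbed. $\square$

**Lemma 6.3.** *Assume that $\omega$ is not dense in $\Omega$. There are $\beta>0$ and numbers $N_m\asymp m^2$ with the following property. If, along a subsequence,*
$$
q_m=iN_m-\beta\sqrt{N_m}\log N_m+O(\log^2N_m),\tag{6.2}
$$
*then $\sup\{\|F(q_m)\|:\|f\|_2\le1\}\to\infty$ along that subsequence.*

*Proof.* **Step (1): a source concentrated near a point.** Since $\Omega$ is connected, $\Omega\setminus\overline\omega$ has a boundary point in $\Omega$. Near it, choose $x_0$ with $d=\operatorname{dist}(x_0,\omega)>0$ and $\overline{B(x_0,4d)}\subset\Omega$. For $s\ge0$, put $Z(s)=\|e^{-s|x-x_0|}\|_{L^2(\omega)}$. Then
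$$
Z(s)\ge ce^{-2ds},\qquad d\le-Z'(s)/Z(s)\le\operatorname{diam}\Omega.\tag{6.3}
$$
For $p\in\Sigma$, let $z=\sqrt p$, so that $\operatorname{Re}z\ge|z|/2$. Let $G_p$ be the decaying fundamental solution of $p-\Delta$ in $\mathbb R^n$ with pole $x_0$, and put $\nu=(n-3)/4$. For large $|p|$ and $d\le|x-x_0|\le\operatorname{diam}\Omega$, the asymptotics of the modified Bessel functions give
$$
|G_p(x)|\asymp|p|^\nu e^{-|x-x_0|\operatorname{Re}z},\qquad|\nabla G_p(x)|\le c|z|\,|G_p(x)|.
$$

Let $\phi_\epsilon\ge0$ be a smooth function of integral one, radial about $x_0$ and supported in $B(x_0,\epsilon)$, with $\epsilon<d/2$. By the mean value property for $p-\Delta$, the decaying solution of $(p-\Delta)v=\phi_\epsilon$ in $\mathbb R^n$ equals $M_\epsilon(p)G_p$ outside this ball, where
$$
M_\epsilon(p)=\int\phi_\epsilon(x)e^{z(x-x_0)_1}dx.
$$
We have $|M_\epsilon(p)|\le e^{\epsilon\operatorname{Re}z}$, and $M_\epsilon(p)\to1$ as $\epsilon\to0$.

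Take $\chi\in C_c^\infty(B(x_0,4d))$ equal to $1$ on $B(x_0,3d)$. Then $B^*(p+A)^{-1}\phi_\epsilon=M_\epsilon(p)\Psi(p)$, where
$$
\Psi(p)=\big(\chi G_p+(p+A)^{-1}[\Delta,\chi]G_p\big)\big|_\omega.
$$
Moreover, $\|\Psi(p)-G_p\|_{L^2(\omega)}\le c|z|^ne^{-3d\operatorname{Re}z}$. By (6.3), there is $\sigma_0>0$ such that
$$
\|\Psi(p)\|\asymp|p|^\nu Z(\operatorname{Re}\sqrt p)\quad\text{for }p\in\Sigma,\ |p|\ge\sigma_0.\tag{6.4}
$$

**Step (2): high derivatives of the source.** Take $\varphi=A^m\phi_\epsilon$. All $A^j\phi_\epsilon$ vanish on $\omega$, so
$$
F(p)=(-p)^mM_\epsilon(p)\Psi(p).
$$
Let $N=N_m$ maximize $W(r)=r^{m+\nu+1}Z(\sqrt{r/2})$ over $r>0$. The equation $W'(N)=0$ and (6.3) give $N_m\asymp m^2$.

Recall that $(\operatorname{Re}\sqrt p)^2=(|p|+\operatorname{Re}p)/2$. By (6.4), $|p|^m\|\Psi(p)\|\le cW(N)/|p|$ on the line $\operatorname{Re}p=\sigma_0$. Plancherel's theorem and dominated convergence give
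$$
\limsup_{\epsilon\to0}\|f\|_2\le cW(N),
$$
with $c$ independent of $m$.

For $q=q_m$ as in (6.2), we have $|q|=N+O(\log^2N)$. Since $m\asymp\sqrt N$, it follows that $|q|^{m+\nu}\sim N^{m+\nu}$. Furthermore, for large $m$,
$$
\sqrt{N/2}-\operatorname{Re}\sqrt q=\Big(\frac\beta{2\sqrt2}+o(1)\Big)\log N\ge\frac\beta3\log N.
$$
By (6.3) and (6.4),
$$
\lim_{\epsilon\to0}\|F(q)\|\ge cN^{\beta d/3-1}W(N).
$$
It suffices to take $\beta=6/d$. $\square$

*Proof of Theorem 6.1.* Part (i) follows from Theorems 3.1 and 4.2, since the heat equation is approximately controllable. Theorem 5.1 gives the sufficiency of (6.1).

Assume that (6.1) fails, and let $b=0$ first. Every large number is comparable to some $N_m$. By concavity, $\varrho(1/N_m)\ge cN_m^{-1/2}\log^2N_m$ for infinitely many $m$. Among these $N_m$, choose a sequence $(\lambda_j)$ with $\lambda_1>1$, and put
$$
\theta_j=\frac{4\beta}\tau\,\frac{\log^2\lambda_j}{\sqrt{\lambda_j}},\qquad k(t)=\sum_{j\ge1}\theta_j\sin(\lambda_jt).
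$$
We take the sequence so sparse that $\lambda_{j+1}\ge4\lambda_j$, $\theta_{j+1}\le\theta_j/2$ and $\theta_{j+1}\lambda_{j+1}\ge2\theta_j\lambda_j$. Then
$$
|k(t+h)-k(t)|\le h\sum_{\lambda_j\le1/h}\theta_j\lambda_j+2\sum_{\lambda_j>1/h}\theta_j\le c\varrho(h).
$$
Indeed, each sum is at most twice its largest term, $\theta_j\le c\varrho(1/\lambda_j)$, and $\varrho(h)/h$ is nonincreasing.

Let $s_j=(2/\tau)\log\lambda_j$ and $p_j=s_j+i\lambda_j$, so that $|p_j|e^{-\tau s_j}\to0$. In the sum
$$
p_j\hat k(p_j)=\sum_l\frac{\theta_l\lambda_lp_j}{p_j^2+\lambda_l^2},
$$
each term with $l\ne j$ has modulus at most $\theta_l$ when $j$ is large. The term $l=j$ is $\theta_j\lambda_j/(2s_j)+O(\theta_j)$. Therefore $p_j\hat k(p_j)=\beta\sqrt{\lambda_j}\log\lambda_j+O(1)$, and
$$
q_j=p_j-p_j\hat k(p_j)+\frac{p_j\hat k(p_j)^2}{1+\hat k(p_j)}
=i\lambda_j-\beta\sqrt{\lambda_j}\log\lambda_j+O(\log^2\lambda_j).
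$$
If $\mathcal R_C\subset\mathcal R_0$ held for $C(t,s)=k(t-s)$, Lemmas 6.2 and 6.3 would contradict each other. Hence $\mathcal R_0\subsetneq\mathcal R_C$.

For general $b$, take $C(t,s)=k(t-s)\exp(\int_s^tb)$, and use Remark 2.2 and $h=O(\varrho(h))$. $\square$

**Remark 6.4.** Take $\Omega=(0,\pi)$ and $\omega=(a_1,a_2)$. Theorem 6.1(i) establishes the approximate controllability of the linear part, which is hypothesis (H₅) of [3, Theorem 5.1], for the example of [3, Section 6]. If $\partial_tC$ is bounded, Theorem 5.1 shows that this linear part reaches exactly the states of the heat equation.

### 6.2. Boundary control on an interval

Consider finally
$$
\begin{cases}
\partial_ty=\partial_\xi^2y+b(t)y+\displaystyle\int_0^tC(t,s)\partial_\xi^2y(s,\xi)\,ds,&\xi\in(0,\pi),\\
y(t,0)=u_1(t),\quad y(t,\pi)=u_2(t),\quad y(0,\cdot)=0,
\end{cases}\tag{6.5}
$$
with $u=(u_1,u_2)\in L^2(0,\tau;\mathbb C^2)$. Let $X$ be the dual of $H^2(0,\pi)\cap H_0^1(0,\pi)$, and let $A$ be the extension of the Dirichlet operator $-\partial_\xi^2$ to $X$. Define $Bu$ as $A$ applied to the affine function with boundary values $u_1,u_2$. Then $B$ is bounded and $\partial_\xi^2y=-Ay+Bu$. We thus understand (6.5) as (1.2) with the control $(I+\mathcal C)u$.

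**Proposition 6.5.** *Let $\mathcal Q=\{z\in\mathbb C:|\operatorname{Re}z-\pi/2|+|\operatorname{Im}z|<\pi/2\}$. Under (H₂), the restriction to $(0,\pi)$ of every holomorphic square integrable function on $\mathcal Q$ is reachable at time $\tau$ for (6.5). Under (H₂) and (H₄), these are the only reachable states.*

*Proof.* The operator $I+\mathcal C$ is bijective on $L^2(0,\tau;\mathbb C^2)$, so the reachable space of (6.5) is $\mathcal R_C$. The heat equation on an interval is null controllable from the boundary, for $L^2$ data, at cost $ce^{c/t}$ [18]. Since $\|T(t/2)\|_{\mathcal L(X,L^2)}\le c/t$, assumption (H₃) holds in $X$. By the theorem of Hartmann and Orsoni [12], $\mathcal R_0$ consists of the restrictions described in the statement. Apply Theorems 4.2 and 5.1. $\square$
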